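# Curvature Makes Best-in-Class Predict-then-Optimize Learning Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction models are trained on decision error mainly because they are misspecified. The natural target is then the best-in-class model, which minimizes the Smart Predict-then-Optimize (SPO) risk over the hypothesis class. We show that, for linear models, the shape of the feasible region determines whether this target can be reached efficiently. If the region is a polytope, no polynomial-time learner reaches it under a standard lattice assumption, even with Gaussian features and vanishing misspecification. If the region is a level set of a sufficiently smooth, strongly convex function, a one-pass stochastic gradient method on the nonconvex SPO loss reaches it from any starting point. With $p$ features and $n$ samples, the method attains the optimal rate $O(p/n)$. It needs no symmetry of the noise and tolerates a fixed amount of misspecification. It requires well-spread features and a good model that varies in at least three directions. We show that the bound on misspecification cannot be dropped, that three directions cannot be replaced by two, and that no convex surrogate loss has the same guarantee.

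## 1 Introduction

Many decision problems have a known feasible region and a linear objective whose coefficients must be predicted from features. Elmachtoub and Grigas (2022) proposed to score a prediction by the excess cost of the decision it induces. Since this SPO loss is not convex, they also introduced a convex surrogate, the SPO+ loss.

Liu and Grigas (2021) found that the geometry of the feasible region affects the guarantees available for SPO+. They bounded the excess SPO risk by $O(n^{-1/4})$ on polytopes and by $O(n^{-1/2})$ on strongly convex level sets. Both bounds assume symmetric noise and a hypothesis class that contains the conditional mean. For such a class, however, ordinary regression is already very effective (Hu et al., 2022), and the case for decision-focused training rests on misspecification (Elmachtoub et al., 2023). In misspecified experiments on a strongly convex set, Liu and Grigas also ran a gradient method on the SPO loss itself. It was among the best methods, although it had no global guarantee.

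We ask when an efficient algorithm can match the best linear model of a misspecified problem. The two kinds of feasible region studied by Liu and Grigas give opposite answers.

- On every polytope with more than one point the task is hard, even if the costs are within $1/p$ of a known linear function of Gaussian features (Theorem 1).
- On strongly convex level sets, under a fixed bound on misspecification, a stochastic gradient method comes within $O(p/n)$ of the best linear model (Theorem 2). The approximation factor is exactly one, and no misspecification term remains.

To our knowledge, Theorem 2 is the first polynomial-time best-in-class guarantee for the SPO risk that covers a nonparametric family of misspecified problems.

The closest earlier guarantee is that of Huang and Gupta (2024). For linear models with $d$ outputs, they obtain best-in-class rates of order $(dp/n)^{1/4}$ on general regions and $n^{-1/2}$ on polytopes. They allow any level of misspecification, but need the global minimizer of a nonconvex empirical loss. The generalization bounds of El Balghiti et al. (2019) leave the same computational problem open. Bennouna et al. (2024) construct a surrogate whose nonzero minimizers are best in class and analyze its stationary points. Theorem 1 shows that on polytopes such an analysis cannot give a running time polynomial in $p$ and the inverse accuracy. Wan and Liu (2026) give a Fisher consistent surrogate that needs no solver, and Ziliaskopoulos et al. (2026) expand the SPO risk on polytopes to second order around the conditional mean. For differentiation through the optimization oracle, see Donti et al. (2017).

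Several of our tools come from binary classification. The first step of our algorithm adapts the perceptron argument (Novikoff, 1962). It also uses the idea that the gradient of a nonconvex loss can correlate with the target (Diakonikolas et al., 2020). Our reductions use the correlation test from the hardness proofs for agnostic halfspace learning of Tiegel (2023) and Diakonikolas et al. (2023).

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the matching inner product. For a random vector $Y$, let $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. Let $\nu(u)=u/\|u\|$, with $\nu(0)$ a fixed unit vector, and let $P_u=I-\nu(u)\nu(u)^T$. We set
$$\|u\wedge v\|^2=\sum_{i<j}(u_iv_j-u_jv_i)^2=\|u\|^2\|P_uv\|^2 .$$
The Frobenius distance from a matrix $B$ to the matrices of rank at most two is $\rho(B)$. Our assumptions share one parameter $K\ge2$. The letter $C$ denotes an absolute constant that may change between occurrences, and $X\lesssim Y$ means $X\le K^CY$.

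## 2 Framework and preliminaries

Let $S\subset\mathbb R^d$ be compact and convex, and let $w^*(u)$ minimize $u^Tw$ over $S$. Ties are broken by a measurable rule that is invariant under positive scaling of $u$. When the cost vector is $c$, the SPO loss of the prediction $u$ is
$$\ell_{\rm SPO}(u,c)=c^Tw^*(u)-c^Tw^*(c).$$

We observe independent copies of $(x,c)\in\mathbb R^p\times\mathbb R^d$. Let $\bar c=\mathbb E[c\mid x]$ and $\lambda=\|\bar c\|$. For a nonzero $B\in\mathbb R^{d\times p}$, define
$$R(B)=\mathbb E\,\ell_{\rm SPO}(Bx,c),\qquad R_{\rm lin}=\inf_{B\ne0}R(B),\qquad \mathcal E(B)=\mathbb E\,\ell_{\rm SPO}(Bx,\bar c).$$
Thus $\mathcal E(B)$ equals $R(B)$ minus the Bayes risk, and $\inf_B\mathcal E(B)$ measures misspecification in terms of decisions. It can vanish when $\bar c$ is far from linear, for instance when $\bar c=\alpha(x)Bx$ for an arbitrary positive function $\alpha$.

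**Assumption 2.1.**

(a) $\|a^Tx\|_{L^{16}}\le K$ for every unit vector $a$.

(b) $\big\|\,\|Qx\|^{-1}\big\|_{L^{8/3}}\le K$ for every matrix $Q$ with three orthonormal rows.

(c) $\mathbb E|x^TAx|^{-1/4}\le K$ for every symmetric $A$ of rank at most four with $\|A\|=1$.

(d) $\|c\|_{L^{16}}\le K$ and $\mathbb E\lambda\ge1/K$.

Part (d) fixes the scale of the costs and bounds their signal-to-noise ratio. The noise may be discrete, asymmetric and dependent on $x$, and $\bar c$ need only be measurable. Parts (a)–(c) say that the features are well spread.

**Lemma 1.** *Suppose that $\|a^Tz\|_{L^{16}}\le K_0$ for all unit $a$, and that every projection of $z$ onto at most four orthonormal directions has density at most $K_0$. Then $x=z$ and $x=(1,z)$ both satisfy (a)–(c), with $K$ depending only on $K_0$.*

The lemma covers isotropic log-concave features in every dimension (Lovász and Vempala, 2007). It also covers independent centered features with bounded densities and sixteenth moments (Rudelson and Vershynin, 2015).

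**Definition 2.1.** Fix $S$ and a family of distributions. An *efficient best-in-class learner* receives $\epsilon>0$ and samples from a member of the family, and runs in time polynomial in $p$ and $1/\epsilon$. With probability at least $2/3$, it returns a polynomial-time rule $\hat w:\mathbb R^p\to S$ such that
$$\mathbb E[c^T\hat w(x)]\le\inf_{B\ne0}\mathbb E[c^Tw^*(Bx)]+\epsilon .$$
It is *proper* if $\hat w(x)=w^*(\hat Bx)$ for some $\hat B\ne0$.

## 3 Hardness of best-in-class learning for polyhedral sets

Our hardness results rest on the continuous learning with errors (CLWE) problem. A sample is a pair $(\xi,\theta)$ with $\xi\sim\mathcal N(0,I_q)$ and $\theta\in\mathbb R/2\pi\mathbb Z$. In the *null* case, $\theta$ is uniform and independent of $\xi$. In the *planted* case,
$$\theta=q\,v^T\xi+\zeta\pmod{2\pi},$$
where $\zeta\sim\mathcal N(0,1)$ is independent noise and $v$ is a uniformly random unit vector shared by all samples.

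**Assumption 3.1.** No algorithm running in time polynomial in $q$ distinguishes the two cases with constant advantage.

In the normalization of Bruna et al. (2021), this problem has frequency $q/\sqrt{2\pi}$ and noise width $1/\sqrt{2\pi}$. Their main reduction applies when the frequency is at least $2\sqrt q$, the noise width is below one, and their ratio is polynomial. It shows that a distinguisher would give polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

Say that $S$ *has an edge* if two distinct points $w_+,w_-\in S$ are both optimal for a set of cost vectors of positive $(d-1)$-dimensional measure in $(w_+-w_-)^\perp$. Every polytope with more than one point has an edge. So does the intersection of a polytope with an ellipsoid whose interior meets one of the polytope's edges.

**Theorem 1.** *Suppose that Assumption 3.1 holds and that $S$ has an edge. Then there is no efficient best-in-class learner, proper or not, for the distributions with $x\sim\mathcal N(0,I_p)$ and*
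$$\|c-(x_1,\dots,x_d)\|\le1/p\quad\text{almost surely.}$$

The region $S$ is fixed here, and only the number of features grows. The difficulty comes from the jump of the oracle across an edge. Tilting the obvious model by a small angle $h$ costs $O(h^2)$. Because of the jump, a tiny hidden oscillation in the costs can reward one particular tilt by an amount linear in $h$. A learner that matches the best model must therefore detect the oscillation.

## 4 Best-in-class learning for strongly convex level sets

We state the curvature of $S$ in terms of the oracle.

**Assumption 4.1.** For $u\neq0$ the optimal solution $w^*(u)$ is unique and twice continuously differentiable in $u$. The matrix $J(u)=-Dw^*(u)$ satisfies, for all unit vectors $u$ and $v$,
$$K^{-1}P_u\preceq J(u)\preceq KP_u,\qquad \|DJ(u)[v]\|_{\rm op}\le K .$$

The matrix $J(u)$ is symmetric because $w^*$ is the gradient of the optimal value. It is homogeneous of degree $-1$ and satisfies $J(u)u=0$.

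**Lemma 2.** *Let $f$ be a convex $C^3$ function on an open convex set, and let $S=\{f\le r\}$ be compact, with $r>f_{\min}$. Suppose that $\mu I\preceq\nabla^2f\preceq LI$ and $\|D^3f\|_{\rm op}\le L_3$ on $S$, where $\mu>0$. Then Assumption 4.1 holds with $K$ depending only on $\mu$, $L$, $L_3$ and $r-f_{\min}$.*

This is the setting of Liu and Grigas with one more derivative. After passing to the affine hull, it includes their log-barrier sets, and their entropy-constrained portfolio sets when these avoid the boundary of the simplex.

The gradient of $B\mapsto\ell_{\rm SPO}(Bx,c)$ is $-J(Bx)cx^T$. Our method first follows a rescaled negative gradient, and then follows the true negative gradient inside a small disc. It has a radius parameter $\beta$ and a step parameter $\gamma$. For a unit matrix $B_1$, let
$$\mathcal D(B_1)=\{B_1+\Delta:\ \langle\Delta,B_1\rangle=0,\ \|\Delta\|\le4\beta\}.$$

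**Algorithm 1.** Set $m=\lceil4\log(1/\delta)\rceil$ and $T=\lfloor n/(3m)\rfloor$. If $T=0$, return any unit matrix. Otherwise repeat the following $m$ times, using $T$ fresh samples $(x_t,c_t)$ in each step.

1. From any unit matrix $M_1$, iterate $M_{t+1}=M_t+J(\nu(M_tx_t))\,c_tx_t^T$. Draw $\tau$ uniformly from $\{1,\dots,T\}$.
2. Let $B_1=\pm\nu(M_\tau)$, with the sign chosen so that $\sum_tc_t^TB_1x_t\ge0$.
3. Let $B_{t+1}$ be the projection of $B_t+(\gamma t)^{-1}J(B_tx_t)\,c_tx_t^T$ onto $\mathcal D(B_1)$. Record the candidate $\nu(B_{T+1})$.

Among balls centered at a candidate, find the smallest that contains more than half of the candidates. Return its center $\hat B$.

The algorithm uses at most $n$ Jacobian–vector products and $O((n+m^2)dp)$ further arithmetic operations.

Call $B^\circ$ a *reference model* if $\|B^\circ\|=1$ and $\rho(B^\circ)\ge1/K$. The algorithm is not given such a model.

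**Theorem 2.** *For every $K\ge2$ there are $\eta_0,\beta,\gamma\ge K^{-C}$ with the following property. Suppose that Assumptions 2.1 and 4.1 hold, and that some reference model has $\mathcal E(B^\circ)\le\eta_0$. Then $R$ has a unique minimizer $B^\star$ of unit norm. For all $n$ and $\delta\in(0,\frac12)$, with probability at least $1-\delta$,*
$$R(\hat B)-R_{\rm lin}\ \le\ K^C\,\frac{p\log(1/\delta)}{n},$$
*and the same bound holds for $\|\hat B-B^\star\|^2$.*

The threshold $\eta_0$ depends only on $K$, and not on $n$, $p$ or $d$. We have not optimized it, and the value given by the proof is small. The benchmark $R_{\rm lin}$ ranges over all nonzero matrices, including those of low rank.

For fixed $d\ge3$ and large $p$, the distributions of Theorem 1 satisfy the distributional hypotheses of Theorem 2, with $B^\circ=(I_d,0)/\sqrt d$. The same data are therefore hard on a polytope and easy on a curved set.

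The proof rests on three lemmas. In each of them, Assumptions 2.1 and 4.1 hold and $B^\circ$ is a reference model. The first says that all good models lie close together.

**Lemma 3.** *Every unit matrix $B$ satisfies $\|B-B^\circ\|^2\lesssim\mathcal E(B)+\mathcal E(B^\circ)$.*

The second says that Step 1 finds these models from any starting point, up to sign. The reason is that $J$ is positive semidefinite. If $\bar c$ points along $B^\circ x$, the expected update has a nonnegative inner product with $B^\circ$, whatever the current iterate is.

**Lemma 4.** *In Step 1, $\ \mathbb E\min_\pm\|\nu(M_\tau)\pm B^\circ\|^2\lesssim\sqrt{\mathcal E(B^\circ)}+\sqrt{p/T}$.*

The third says that the SPO risk is strongly convex near $B^\circ$, once the scale of the model is fixed.

**Lemma 5.** *There are $\eta_1,\beta,\gamma\gtrsim1$, with $\beta\le1/(10K)$, for which the following holds. Suppose that $\mathcal E(B^\circ)\le\eta_1$, and let $B_1$ be a unit matrix with $\|B_1-B^\circ\|\le\beta$. Put $g(B)=-\mathbb E[J(Bx)cx^T]$. Then, for all $B,B'\in\mathcal D(B_1)$,*
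$$\frac\gamma2\|B'-B\|^2\ \le\ R(B')-R(B)-\langle g(B),B'-B\rangle\ \lesssim\ \|B'-B\|^2,$$
*and $\mathbb E\|J(Bx)cx^T\|^2\lesssim p$.*

The number three enters here. The second derivative of the loss has size $\|Bx\|^{-2}$, and this singularity is integrable in three dimensions but not in two.

Every model has $\mathcal E(B)\le2K^2$, by Lemma 7 in the appendix. Treating the cases $\mathcal E(B^\circ)\le\eta_0$ and $\mathcal E(B^\circ)>\eta_0$ separately therefore gives a guarantee at every level of misspecification.

**Corollary 4.1.** *Under Assumptions 2.1 and 4.1, for every reference model $B^\circ$, with probability at least $1-\delta$,*
$$\mathcal E(\hat B)\lesssim\mathcal E(B^\circ)+\frac{p\log(1/\delta)}{n} .$$

The remaining results show the limits of Theorem 2. First, its two conditions on $B^\circ$ are needed.

**Theorem 3.** *Suppose that Assumption 3.1 holds, and let $x\sim\mathcal N(0,I_p)$.*

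*(i) If $S$ has more than one point, there is no efficient best-in-class learner for the distributions with $\|c\|\le1$ and $\mathbb E\lambda\ge1/4$.*

*(ii) Let $S$ be the unit disc in $\mathbb R^2$, let $B^\circ=(I_2,0)/\sqrt2$, and fix any $\eta>0$. There is no proper efficient best-in-class learner for the distributions with $\|c\|\le2$, $\lambda\ge1/2$ and $\mathcal E(B^\circ)\le\eta$.*

Second, the rate is optimal.

**Proposition 1.** *Let $d,p\ge3$, let $K$ be at least a large absolute constant, and let Assumption 4.1 hold. For every estimator $\hat B\neq0$, some distribution satisfying the hypotheses of Theorem 2 gives $R(\hat B)-R_{\rm lin}\gtrsim\min\{1,p/n\}$ with probability at least $1/2$.*

Third, no convex surrogate, including SPO+ and least squares, is even consistent under these hypotheses. Long and Servedio (2010) proved a related statement for binary classification.

**Proposition 2.** *Let $d=p\ge3$, let Assumption 4.1 hold, and let $\ell:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be convex in its first argument. Then there is a distribution with the following two properties.*

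- *It satisfies the hypotheses of Theorem 2 with $\mathcal E(B^\circ)=0$, for some $K$ depending only on $S$.*
- *Some sequence of nonzero matrices $B_k$ has $\mathbb E\,\ell(B_kx,c)\to\inf_B\mathbb E\,\ell(Bx,c)$ but $R(B_k)\not\to R_{\rm lin}$.*

## 5 Conclusions and future directions

Under misspecification, the distinction between polytopes and strongly convex level sets becomes a computational one. On curved regions, gradient descent on the decision loss finds the best linear model at the optimal rate. On polytopes, an arbitrarily small departure from linearity makes this hard.

Several questions remain open. We do not know the largest tolerable misspecification, even for a ball with Gaussian features. We also do not know whether improper learning is tractable on the disc. The hard costs in Theorem 1 oscillate rapidly, so a smoothness condition on $\bar c$ may restore tractability on polytopes. Finally, our analysis does not cover models that are nonlinear in their parameters.

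## Appendix A. Verification of the assumptions

**Proof of Lemma 1.** It suffices to treat $x=(1,z)$, since the conditions for $z$ are special cases. Constants in $O(\cdot)$ depend only on $K_0$. Part (a) follows from the triangle inequality.

For (b), write $Qx=q_0+Q'z$, so that $Q'Q'^T=I-q_0q_0^T$. After a rotation of $\mathbb R^3$,
$$Qx=\big(y_1,\ y_2,\ \sqrt{1-s^2}+sy_3\big),$$
where $s\in[0,1]$ and the $y_i$ are coordinates of $z$ along orthonormal directions. If $s=0$, then $\|Qx\|\ge1$. Otherwise let $t\le1/4$. The density bound gives $\mathbb P(\|Qx\|\le t)=O(t^3/s)$. If $s\le1/2$, the event forces $|y_3|\ge1/(2s)$, so its probability is $O(s^{16})$. This second bound is trivial for $s>1/2$. The smaller of the two bounds is $O(t^{48/17})$, and $48/17>8/3$.

For (c), we have $x^TAx=\pi(y)$, where $y$ is a projection of $z$ onto at most four orthonormal directions. The polynomial $\pi$ has degree at most two, and its coefficient vector has norm at least one. Hence its $L^2$ norm under the uniform distribution on $\{\|y\|\le N\}$ is bounded below by an absolute constant for all $N\ge1$.

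For a quadratic polynomial and the uniform distribution on a convex body, Carbery and Wright (2001) show that $|\pi|\le t\|\pi\|_{L^2}$ has probability at most $C\sqrt t$. Together with the density and moment bounds, this gives
$$\mathbb P(|\pi(y)|\le t)=O(N^4\sqrt t+N^{-16}).$$
For $t\le1$, the choice $N=t^{-1/40}$ gives $O(t^{2/5})$, and $2/5>1/4$. ∎

**Proof of Lemma 2.** For $u\ne0$, the point $w=w^*(u)$ is determined by
$$\nabla f(w)+tu=0,\qquad f(w)=r,\qquad t>0 .$$
Let $\|u\|=1$. By strong convexity and smoothness, $t=\|\nabla f(w)\|$ lies between $\sqrt{2\mu(r-f_{\min})}$ and $L\sqrt{2(r-f_{\min})/\mu}$.

With $H=\nabla^2f(w)$, the derivative of the system in $(w,t)$ is $(y,s)\mapsto(Hy+su,\,-tu^Ty)$. Solving successively for $u^Ty$, $P_uy$ and $s$ shows that its inverse is bounded in terms of the listed parameters. The implicit function theorem shows that $w^*$ is $C^2$.

Differentiating the system once gives $J(u)=t(P_uHP_u)^\dagger$, whose eigenvalues on $u^\perp$ lie in $[t/L,t/\mu]$. Differentiating it twice expresses $D^2w^*$ through the same bounded inverse and the first two derivatives of the system. These are bounded in terms of $L$, $L_3$ and $t$. ∎

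## Appendix B. Proofs and technical details for Section 3

In this appendix, and in the proof of Theorem 3, constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $q$ or $v$.

### B.1 A general reduction

Given a CLWE sample $(\xi,\theta)$, draw an independent $y\sim\mathcal N(0,I_k)$, where $k$ is fixed, and set
$$x=(y,\xi),\qquad c=c_0(y)+\psi,\qquad \psi=\sigma a\sin(\theta+b^Ty). \tag{1}$$
Here $a\in\mathbb R^d$ is a unit vector, $b\in\mathbb R^k$ and $\sigma\in(0,1]$. In both cases $x\sim\mathcal N(0,I_p)$ with $p=k+q$. In the null case $\mathbb E[\psi\mid x]=0$. In the planted case, for fixed $v$,
$$\mathbb E[\psi\mid x]=\sigma e^{-1/2}a\sin(qv^T\xi+b^Ty). \tag{2}$$

**Lemma 6.** *Suppose that every rule a learner can return satisfies $\mathbb E[c_0(y)^T\hat w(x)]\ge V_0$. Suppose also that, for large $q$ and every unit $v$, some $B_v\ne0$ satisfies $\mathbb E[c^Tw^*(B_vx)]\le V_0-3q^{-6}$ in the planted case. Then, under Assumption 3.1, this learner is not an efficient best-in-class learner for the planted distributions.*

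**Proof.** Suppose that it is. Run it with $\epsilon=q^{-6}$, enforcing its time bounds and clipping its decisions to a fixed ball that contains $S$. Let $Z=\mathbb E[\psi^T\hat w(x)]$, the expectation being over a fresh sample.

In the null case $Z=0$. In the planted case $Z\le-2q^{-6}$ with probability at least $2/3$. By Hoeffding's inequality, $q^{13}$ fresh samples estimate $Z$ within $q^{-6}/2$, except with probability $e^{-\Omega(q)}$. Comparing the estimate with $-q^{-6}$ distinguishes the two cases. ∎

In our applications, $a$ and $b$ involve finitely many fixed real constants, of which only $O(\log q)$ digits matter. The test errs with exponentially small probability in the null case, so it can afford to try all choices of these digits.

### B.2 Proof of Theorem 1

Write $w_--w_+=la$, with $l>0$ and $\|a\|=1$. Let $U\subset a^\perp$ be the set of costs for which both points are optimal. Let $u'$ be standard Gaussian on $a^\perp$, and define
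$$f(t)=-\mathbb E[a^Tw^*(ta+u')].$$

If $w_i$ is optimal for $u_i$, then $(u_1-u_2)^T(w_1-w_2)\le0$. Hence $-a^Tw^*(ta+u')$ is nondecreasing in $t$ for every $u'$. For $u'\in U$, the same inequality gives $a^Tw^*(ta+u')\le a^Tw_+$ when $t>0$, and $a^Tw^*(ta+u')\ge a^Tw_-$ when $t<0$. So $f$ is bounded and nondecreasing, and
$$f(0+)-f(0-)\ge l\,\mathbb P(u'\in U)>0.$$

For $t\ne0$ we have $f(t)=-\mathbb E[a^Tw^*({\rm sign}(t)a+u'/|t|)]$. This is smooth in $t$, because a Gaussian density depends smoothly on its scale. Let $\varphi$ be the standard normal density. Then $(f\varphi)'$ is integrable on each half-line. Integration by parts and the Riemann–Lebesgue lemma give
$$\lim_{\omega\to\infty}\ \omega\int f(t)\varphi(t)\sin(\omega t)\,dt=\varphi(0)\big(f(0+)-f(0-)\big)>0. \tag{3}$$

Set $h=q^{-3}$, $\kappa=\sqrt{1-h^2}$ and $\omega=q^4$. Use (1) with $k=d$, $c_0(y)=y$, $\sigma=1/p$ and $b=\omega\kappa a$. The resulting distributions belong to the family in the theorem. Every rule satisfies $\mathbb E[y^T\hat w(x)]\ge V_0:=\mathbb E[y^Tw^*(y)]$.

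Define $B_v$ by
$$s=B_vx=y-(1-\kappa)(a^Ty)a+h(v^T\xi)a .$$
Then $s\sim\mathcal N(0,I_d)$ and $\mathbb E[y\mid s]=s-(1-\kappa)(a^Ts)a$. Since $1-\kappa\le h^2$,
$$\mathbb E[y^Tw^*(s)]\le V_0+O(q^{-6}).$$
Also $\omega a^Ts=b^Ty+qv^T\xi$. By (2) and (3),
$$\mathbb E[\psi^Tw^*(s)]=-\sigma e^{-1/2}\int f(t)\varphi(t)\sin(\omega t)\,dt=-\Omega(q^{-5}).$$
The sum of the two terms is at most $V_0-3q^{-6}$ for large $q$, so Lemma 6 applies. ∎

## Appendix C. Proofs and technical details for Section 4

### C.1 Useful lemmas

Assumptions 2.1 and 4.1 hold throughout C.1 and C.2. By Assumption 2.1(c) with $A=aa^T$, we have $Bx\ne0$ almost surely whenever $B\ne0$. We use the elementary bound
$$\|\nu(u)-\nu(v)\|\le2\|u-v\|/\|v\|. \tag{4}$$

The next lemma is a version of Lemmas 1 and 2 of Liu and Grigas.

**Lemma 7.** *For $u\ne0$,*
$$\frac1{2K}\|c\|\,\|\nu(u)-\nu(c)\|^2\ \le\ \ell_{\rm SPO}(u,c)\ \le\ \frac K2\|c\|\,\|\nu(u)-\nu(c)\|^2 .$$

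**Proof.** Assume $c\neq0$. Let $u(t)$, for $0\le t\le\vartheta$, be a shortest unit-speed arc on the sphere from $\nu(c)$ to $\nu(u)$. Then $\nu(c)=u(t)\cos t-u'(t)\sin t$, and so
$$\frac d{dt}\,c^Tw^*(u(t))=\|c\|\sin t\cdot u'(t)^TJ(u(t))u'(t).$$
The last factor lies in $[1/K,K]$. Integrate, and use $1-\cos\vartheta=\frac12\|\nu(u)-\nu(c)\|^2$. ∎

**Lemma 8.** *Every matrix $B$ with $p$ columns satisfies*
$$\|Bx\|_{L^{16}}\le K\|B\|,\qquad \big\|\,\|Bx\|^{-1}\big\|_{L^{8/3}}\le\sqrt3K/\rho(B).$$
*In particular, $\|x\|_{L^{16}}\le K\sqrt p$.*

**Proof.** For the first bound, write $\|Bx\|^2$ as a sum over the rows of $B$ and apply the triangle inequality in $L^8$.

For the second, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. Let the rows of $Q_j$ be the right singular vectors with indices $3j-2$, $3j-1$ and $3j$. Then
$$\|Bx\|^2\ge\sum_j\sigma_{3j}^2\|Q_jx\|^2,\qquad \sum_j\sigma_{3j}^2\ge\frac13\sum_{i\ge3}\sigma_i^2=\frac{\rho(B)^2}3 .$$
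Apply the convexity of $t\mapsto t^{-4/3}$ and Assumption 2.1(b). ∎

The next lemma says that two non-parallel models make non-parallel predictions on a set where the signal is present.

**Lemma 9.** *Let $1\le\|B\|\le2$ and $\rho(B)\ge1/(2K)$. Let $\Delta$ be a matrix whose component $\Delta_\perp$ orthogonal to $B$ is nonzero. Then $\|\Delta x\wedge Bx\|>0$ almost surely. Moreover, on an event of probability $\gtrsim1$,*
$$\lambda\gtrsim1,\qquad\|\Delta x\wedge Bx\|\gtrsim\|\Delta_\perp\|,\qquad\|Bx\|\lesssim1,\qquad\|\Delta x\|\lesssim\|\Delta\| .$$

**Proof.** Let $a_i$ and $b_i$ be the rows of $\Delta_\perp$ and $B$. Let $A_{ij}$ be the symmetric part of $N_{ij}=a_ib_j^T-a_jb_i^T$. It has rank at most four, and
$$\|\Delta x\wedge Bx\|^2=\sum_{i<j}(x^TA_{ij}x)^2 .$$
Put $W^2=\sum_{i<j}\|A_{ij}\|^2$. Summing the identity $2\|A_{ij}\|^2=\|N_{ij}\|^2+{\rm tr}(N_{ij}^2)$ gives
$$2W^2=\|\Delta_\perp\|^2\|B\|^2-\|B^T\Delta_\perp\|^2+\|\Delta_\perp B^T\|^2-\langle\Delta_\perp,B\rangle^2 .$$
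The last term vanishes, so
$$2W^2\ge(\|B\|^2-\|B\|_{\rm op}^2)\|\Delta_\perp\|^2\ge\rho(B)^2\|\Delta_\perp\|^2 .$$

By the convexity of $t\mapsto t^{-1/8}$ and Assumption 2.1(c),
$$\mathbb E\big[(\|\Delta x\wedge Bx\|/W)^{-1/4}\big]\le K.$$
Hence $\mathbb P(\|\Delta x\wedge Bx\|\le tW)\le Kt^{1/4}$, which proves the first claim.

The Paley–Zygmund inequality gives $\mathbb P(\lambda\ge1/(2K))\ge1/(4K^4)$. By the bound just proved, Lemma 8 and Markov's inequality, the constants in the other three conditions can be chosen so that each fails with probability at most $1/(24K^4)$. ∎

We record three consequences for a reference model $B^\circ$. Let $e_B=\|\nu(\bar c)-\nu(Bx)\|\le2$. Lemma 7, Lemma 8 and the Cauchy–Schwarz inequality give
$$\mathbb E[\lambda e_B^2]\lesssim\mathcal E(B),\qquad \mathbb E[\lambda e_B]\lesssim\sqrt{\mathcal E(B)},\qquad \mathbb E[\lambda\|B^\circ x\|e_{B^\circ}^2]\lesssim\sqrt{\mathcal E(B^\circ)}. \tag{5}$$
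For every $B\ne0$, inequality (4), Lemma 8 and Hölder's inequality give
$$\mathbb E\big[\lambda\|\nu(Bx)-\nu(B^\circ x)\|\big]\lesssim\|B-B^\circ\|. \tag{6}$$
Finally, let $B$ be a unit matrix, and let $\vartheta_B$ be the angle between $Bx$ and $B^\circ x$. Apply Lemma 9 with $(B^\circ,B)$ in place of $(B,\Delta)$. Since $\min_\pm\|B\pm B^\circ\|^2\le2(1-\langle B,B^\circ\rangle^2)$, we obtain
$$\min\Big\{\mathbb E[\lambda\sin^2\vartheta_B],\ \mathbb E[\lambda\|B^\circ x\|\sin^2\vartheta_B]\Big\}\gtrsim\min_\pm\|B\pm B^\circ\|^2. \tag{7}$$

### C.2 Proof of Theorem 2

**Proof of Lemma 3.** Let $\eta=\mathcal E(B)+\mathcal E(B^\circ)$. We have
$$\sin\vartheta_B\le\|\nu(Bx)-\nu(B^\circ x)\|\le e_B+e_{B^\circ}.$$
By (5) and (7), either $\|B-B^\circ\|^2\lesssim\eta$, as required, or $\|B+B^\circ\|^2\lesssim\eta$. In the second case, use (5), and apply (6) to $-B$:
$$\frac2K\le2\,\mathbb E\lambda\le\mathbb E\big[\lambda\|\nu(Bx)-\nu(B^\circ x)\|\big]+\mathbb E\big[\lambda\|\nu(-Bx)-\nu(B^\circ x)\|\big]\lesssim\sqrt\eta .$$
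Then $\eta\gtrsim1$, and the claim follows from $\|B-B^\circ\|\le2$. ∎

**Proof of Lemma 4.** Let $G_t=M_{t+1}-M_t$. Since $J(u)u=0$, we have $\langle G_t,M_t\rangle=0$. Thus $\|M_t\|\ge1$ for all $t$, and
$$\mathbb E\|M_{T+1}\|^2=1+\sum_{t\le T}\mathbb E\|G_t\|^2\lesssim pT. \tag{8}$$

Condition on $M_t$. Write $J_t=J(\nu(M_tx))$, $b=\nu(B^\circ x)$ and $z=\nu(\bar c)-b$. As $J_t$ is positive semidefinite,
$$\nu(\bar c)^TJ_tb=b^TJ_tb+z^TJ_tb\ \ge\ \tfrac12b^TJ_tb-\tfrac12z^TJ_tz\ \ge\ \frac{\sin^2\vartheta_{\nu(M_t)}}{2K}-\frac K2e_{B^\circ}^2 .$$
Multiply by $\lambda\|B^\circ x\|$ and take expectations. By (5) and (7),
$$\mathbb E[\langle G_t,B^\circ\rangle\mid M_t]\ \ge\ K^{-C}\min_\pm\|\nu(M_t)\pm B^\circ\|^2-K^C\sqrt{\mathcal E(B^\circ)} .$$
On the other hand, (8) gives
$$\sum_{t\le T}\mathbb E\langle G_t,B^\circ\rangle\le1+\mathbb E\|M_{T+1}\|\lesssim\sqrt{pT}.$$
Combine the two bounds and divide by $T$. ∎

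**Proof of Lemma 5.** Every $B\in\mathcal D(B_1)$ is within $5\beta\le1/(2K)$ of $B^\circ$. Hence $1\le\|B\|\le2$ and $\rho(B)\ge1/(2K)$. Lemma 8 and Hölder's inequality with exponents $8,8,4/3$ give, for every nonnegative random variable $Y$ and every matrix $\Delta$ with $p$ columns,
$$\mathbb E\Big[Y\frac{\|\Delta x\|^2}{\|Bx\|^2}\Big]\lesssim\|Y\|_{L^8}\|\Delta\|^2. \tag{9}$$
Taking $Y=\|c\|^2$ and $\Delta=I_p$ proves that $\mathbb E\|J(Bx)cx^T\|^2\lesssim p$.

Now let $\Delta=B'-B\ne0$ and $B(t)=B+t\Delta$ for $t\in[0,1]$. Since $\Delta$ is orthogonal to $B_1$, we have $|\langle\Delta,B(t)\rangle|\le4\beta\|\Delta\|$. The component of $\Delta$ orthogonal to $B(t)$ therefore has norm at least $\|\Delta\|/2$. By Lemma 9, almost surely $Bx$ and $\Delta x$ are linearly independent, so the segment $B(t)x$ avoids the origin.

Put $u=B(t)x$, $v=\Delta x$ and $\phi(t)=\bar c^Tw^*(u)$. Then
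$$\phi'(t)=-\bar c^TJ(u)v,\qquad\phi''(t)=-\bar c^TDJ(u)[v]\,v,\qquad|\phi''(t)|\le K\lambda\frac{\|v\|^2}{\|u\|^2}.$$
By (9), $\mathbb E|\phi''(t)|\lesssim\|\Delta\|^2$ uniformly in $t$. Taylor's formula and Fubini's theorem give
$$R(B')-R(B)-\langle g(B),\Delta\rangle=\int_0^1(1-t)\,\mathbb E\phi''(t)\,dt, \tag{10}$$
which proves the upper bound.

For the lower bound, differentiate $u^TJ(u)=0$ in the direction $v$. This gives $-u^TDJ(u)[v]\,v=v^TJ(u)v$. Splitting $\bar c=\lambda\nu(u)+\lambda(\nu(\bar c)-\nu(u))$, we get
$$\phi''(t)\ \ge\ \frac\lambda K\cdot\frac{\|u\wedge v\|^2}{\|u\|^4}-K\lambda e_{B(t)}\frac{\|v\|^2}{\|u\|^2}.$$
By Lemma 9, the first term has expectation $\gtrsim\|\Delta\|^2$.

For the second term, (5) and (6) give $\mathbb E[\lambda e_{B(t)}]\lesssim\sqrt{\eta_1}+\beta$. Interpolation between $L^1$ and $L^{16}$ yields
$$\|\lambda e_{B(t)}\|_{L^8}\le\|\lambda e_{B(t)}\|_{L^1}^{1/15}\,\|2\lambda\|_{L^{16}}^{14/15}\lesssim(\sqrt{\eta_1}+\beta)^{1/15}.$$
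Using (9), we conclude that
$$\mathbb E\phi''(t)\ge\Big(K^{-C}-K^C(\sqrt{\eta_1}+\beta)^{1/15}\Big)\|\Delta\|^2 .$$
The constant $C$ here does not depend on $\eta_1$ or $\beta$. Taking both to be sufficiently high powers of $1/K$ makes the bracket at least some $\gamma\gtrsim1$. Substitute this into (10). ∎

**Proof of Theorem 2.** Take $\eta_1,\beta,\gamma$ from Lemma 5. Below we impose finitely many upper bounds of the form $K^{-C}$ on $\eta_0\le\eta_1$. We may assume that $T\ge K^Cp$ for a large $C$. Otherwise $p\log(1/\delta)/n\gtrsim1$, and the claimed bounds hold for every unit matrix.

*The minimizer.* By Lemma 3, for small $\eta_0$, every unit $B$ with $R(B)\le R(B^\circ)$ is within $\beta$ of $B^\circ$. Let $B_1$ be any unit matrix within $\beta$ of $B^\circ$. Each such $B$ is then within $2\beta$ of $B_1$, so $B/\langle B,B_1\rangle$ lies in $\mathcal D(B_1)$, within $3\beta$ of $B_1$.

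The risk is invariant under positive scaling, and it is continuous on $\mathcal D(B_1)$ by Lemma 5. It therefore attains $R_{\rm lin}$ at a point $\tilde B$ in the relative interior of this disc. By Lemma 5, $g(\tilde B)$ is orthogonal to the disc. The same lemma then gives, for all $B\in\mathcal D(B_1)$,
$$\frac\gamma2\|B-\tilde B\|^2\le R(B)-R_{\rm lin}\lesssim\|B-\tilde B\|^2,\qquad\langle g(B),B-\tilde B\rangle\ge\gamma\|B-\tilde B\|^2. \tag{11}$$
In particular, $B^\star=\nu(\tilde B)$ is the unique unit minimizer.

We also have
$$R(B)-R_{\rm lin}\lesssim\|B-B^\star\|^2\quad\text{for every unit }B. \tag{12}$$
If $\|B-B^\star\|\le2\beta$, this follows from (11) with $B_1=B^\star$, applied to $B/\langle B,B^\star\rangle$. Otherwise it follows from $\mathcal E(B)\le2K^2$.

*Steps 1 and 2.* By the Cauchy–Schwarz inequality and Lemma 8,
$$\mathbb E[\lambda\|B^\circ x\|]\ge\frac{(\mathbb E\lambda)^2}{\mathbb E[\lambda/\|B^\circ x\|]}\gtrsim1.$$
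With (5), this shows that for small $\eta_0$,
$$\mathbb E[c^TB^\circ x]=\mathbb E\big[\lambda\|B^\circ x\|(1-e_{B^\circ}^2/2)\big]\gtrsim1.$$
Every matrix satisfies $\|c^TBx\|_{L^2}\le K^2\|B\|$. Hence there is $\beta'\le\beta$, with $\beta'\gtrsim1$, such that $\mathbb E[c^TBx]\gtrsim1$ for all unit $B$ within $\beta'$ of $B^\circ$.

By Lemma 4 and Markov's inequality, for small $\eta_0$, one of $\pm\nu(M_\tau)$ is within $\beta'$ of $B^\circ$ except with probability $1/30$. By Chebyshev's inequality, Step 2 then selects that sign except with probability $1/30$.

*Step 3.* Condition on a starting point with $\|B_1-B^\circ\|\le\beta$. We use the standard recursion for strongly convex stochastic optimization (see Rakhlin et al., 2012). Let $a_t=\mathbb E\|B_t-\tilde B\|^2$, and let $G\lesssim p$ be the second-moment bound from Lemma 5. Projection does not increase the distance to $\tilde B$, so (11) gives
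$$a_{t+1}\le\Big(1-\frac2t\Big)a_t+\frac G{\gamma^2t^2}.$$
By induction, $a_{t+1}\le G/(\gamma^2t)$. By (4) and Markov's inequality, the candidate is within $\varepsilon=K^C\sqrt{p/T}$ of $B^\star$ except with probability $1/30$.

*Selection.* This is the usual median argument (see Hsu and Sabato, 2016). Each candidate is independently within $\varepsilon$ of $B^\star$ with probability at least $0.9$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-0.32m}\le\delta$. In that case the selected ball has radius at most $2\varepsilon$ and contains one of these candidates. Thus $\|\hat B-B^\star\|\le3\varepsilon$. Since $T\gtrsim n/\log(1/\delta)$, inequality (12) completes the proof. ∎

### C.3 Tightness of Theorem 2

**Proof of Theorem 3(i).** Let $a$ be a unit direction in which $S$ has positive width. Use (1) with $k=0$, $c_0=0$ and $\sigma=1$, so that $V_0=0$. In the planted case,
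$$\mathbb E\lambda\ge e^{-1/2}\,\mathbb E\sin^2(qv^T\xi)\ge1/4$$
for large $q$. Take $B_v=av^T$. Formula (3), applied to the step function $f(t)=-a^Tw^*(ta)$ with $\omega=q$, gives $\mathbb E[c^Tw^*(B_vx)]=-\Omega(1/q)$. Lemma 6 applies. ∎

**Proof of Theorem 3(ii).** Here $w^*(u)=-\nu(u)$. Fix $\alpha\in(0,1/2]$ with $4\alpha^2\le\eta$. Let $\chi(u)=-1$ if $\|u\|<\alpha$, and $\chi(u)=1$ otherwise. Use (1) with
$$y=(u,z)\in\mathbb R^2\times\mathbb R,\qquad c_0=\chi(u)\nu(u),\qquad\sigma=\alpha^2 .$$
For any $a$ and $b$, we have $\|c\|\le2$, $\lambda\ge1/2$ and
$$\mathcal E(B^\circ)\le2\,\mathbb E\|\bar c-\nu(u)\|\le4\alpha^2.$$

We first show that the best linear model for the cost $c_0$ uses features that are independent of $c_0$. Let $g\sim\mathcal N(0,I_2)$ be independent of $u$. For $2\times2$ matrices $(A,H)\ne0$, set
$$F(A,H)=\mathbb E[\chi(u)\,\nu(u)^T\nu(Au+Hg)].$$
This function is continuous and invariant under positive scaling, so it attains its maximum. For every linear model, $(u,Bx)$ has the law of $(u,Au+Hg)$ for some $(A,H)$. For proper learners we may therefore take $V_0=-\max F$.

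The variables $\|u\|$ and $\nu(u)$ are independent and $\mathbb E\chi>0$, so $F(A,0)\le\mathbb E\chi$. Now let
$$\kappa(t)=\tfrac12\,\mathbb E\|\nu(te_1+g)-e_1\|^2,$$
where $e_1$ is the first coordinate vector. By (4), $\kappa(t)\le4/t^2$. Keeping only the second coordinate gives $\kappa(t)\ge1/(Ct^2)$ for $t\ge1$. By rotation invariance, for $0<h<\alpha$,
$$F(I,hI)-\mathbb E\chi=-\mathbb E\big[\chi(u)\kappa(\|u\|/h)\big]\ \ge\ h^2\Big(\frac1C\,\mathbb E\big[\|u\|^{-2}\mathbf 1\{h\le\|u\|<\alpha\}\big]-\frac4{\alpha^2}\Big).$$
In the plane, the last expectation diverges as $h\to0$. Hence $\max F>\mathbb E\chi$, and every maximizer has $H\ne0$.

Fix a maximizer. After swapping the columns of $H$ and rescaling, we may write $H=(a,a')$ with $\|a\|=1$. Define $b$ and $B_v$ by
$$b^Ty=q\,a^T(Au+a'z),\qquad s=B_vx=Au+a'z+a\,v^T\xi .$$
Then $\mathbb E[c_0^Tw^*(s)]=V_0$. By (2), $\mathbb E[\psi^Tw^*(s)]=-\sigma e^{-1/2}\Gamma$, where
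$$\Gamma=\mathbb E\Big[\frac{a^Ts\,\sin(q\,a^Ts)}{\|s\|}\Big].$$

The covariance $\Sigma\succeq aa^T$ of $s$ does not depend on $q$ or $v$. Substitute $\|s\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-t^2\|s\|^2/2}\,dt$ and evaluate the Gaussian integral in $s$. This gives
$$\Gamma=\sqrt{\frac2\pi}\int_0^\infty\frac{q\,V_t\,e^{-q^2V_t/2}}{\sqrt{\det(I+t^2\Sigma)}}\,dt,\qquad V_t=a^T\Sigma(I+t^2\Sigma)^{-1}a .$$
The integrand is nonnegative, and $(1+t^2\|\Sigma\|_{\rm op})^{-1}\le V_t\le t^{-2}$. On $[q,2q]$ the integrand is therefore $\Omega(q^{-3})$. Thus $\Gamma=\Omega(q^{-2})$, and Lemma 6 applies. ∎

**Proof of Proposition 1.** Let $U$ be a unit matrix with three singular values equal to $1/\sqrt3$, and set $\varepsilon^2=\min\{1,p/n\}/64$. By a volume argument, the unit ball of $U^\perp$ contains $2^{dp-1}$ points $\Delta_j$ at mutual distance at least $1/2$. The unit matrices
$$U_j=(1-\varepsilon^2\|\Delta_j\|^2)^{1/2}\,U+\varepsilon\Delta_j$$
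have $\rho(U_j)\ge1/4$, and their mutual distances lie in $[\varepsilon/2,4\varepsilon]$.

Under hypothesis $j$, let $c=U_jx+g/\sqrt d$, where $x$ and $g$ are independent standard Gaussian vectors. The hypotheses of Theorem 2 hold with $B^\circ=U_j$ and $\mathcal E(U_j)=0$. For $n$ samples, the Kullback–Leibler divergence between two hypotheses is at most $8nd\varepsilon^2\le dp/8$.

By Fano's inequality, for some $j$ we have $\|\nu(\hat B)-U_j\|\ge\varepsilon/4$ with probability at least $1/2$. On this event, Lemma 3 gives $R(\hat B)-R_{\rm lin}=\mathcal E(\hat B)\gtrsim\varepsilon^2$. ∎

**Proof of Proposition 2.** Let $x$ be uniform on the unit ball. Given a measurable $\alpha$ with $|\alpha|\le3/4$, let $c$ equal the signed coordinate vector $\pm e_i$ with conditional probability $(1\pm\alpha(x)\nu(x)_i)/(2d)$. Then $\bar c=\alpha(x)\nu(x)/d$.

Consider all $\alpha$ with values in $[1/4,3/4]$, together with $\alpha\equiv-1/2$. These distributions satisfy the hypotheses of Theorem 2 with $\mathcal E(B^\circ)=0$, where $B^\circ=I/\sqrt d$ in the first case and $B^\circ=-I/\sqrt d$ in the second. Let $F_\alpha(B)=\mathbb E\,\ell(Bx,c)$. These functions are finite and convex, and $F_\alpha\le7F_{\alpha'}$ for any two of them.

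Suppose that the proposition fails. By Lemma 3, every minimizing sequence of nonzero matrices for any $F_\alpha$ then converges in direction to the corresponding $B^\circ$.

If some $F_\alpha$ had an unbounded sublevel set, it would be bounded on a ray with some direction $Z\ne0$. All the $F_\alpha$ would be bounded on that ray, and hence nonincreasing in the direction $Z$. Adding large multiples of $Z$ to minimizing sequences for $F_{1/2}$ and $F_{-1/2}$ would give both $\nu(Z)=I/\sqrt d$ and $\nu(Z)=-I/\sqrt d$. So every $F_\alpha$ attains its minimum. Zero is not a minimizer, since otherwise $-B^\circ/k$ would be a minimizing sequence. All minimizers are therefore positive multiples of $B^\circ$.

Let $tI$, with $t>0$, minimize $F_{1/2}$. The convex functions $\ell(\cdot,\pm e_i)$ are locally Lipschitz and differentiable almost everywhere. Hence every $F_\alpha$ is differentiable at $tI$, and $\nabla F_{1/2+\phi}(tI)=\mathbb E[\phi(x)h(x)x^T]$, where
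$$h(x)=\frac1{2d}\sum_i\nu(x)_i\big(\nabla\ell(tx,e_i)-\nabla\ell(tx,-e_i)\big).$$

Suppose that $|\phi|\le1/4$ and $\mathbb E[\phi\,h^Tx]=0$. Then $tI$ minimizes $F_{1/2+\phi}$ on the line $\mathbb RI$. This line contains a global minimizer, so $\mathbb E[\phi\,hx^T]=0$. By scaling, the same implication holds for every bounded $\phi$. The linear map $\phi\mapsto\mathbb E[\phi\,hx^T]$ thus factors through the functional $\phi\mapsto\mathbb E[\phi\,h^Tx]$. It follows that, for one fixed matrix $Y$,
$$h(x)x^T=(h(x)^Tx)\,Y\quad\text{almost everywhere.}$$

Wherever $h(x)\ne0$ and $x\neq0$, the vector $x$ must span the row space of $Y$. This has probability zero, so $h=0$ almost everywhere. Taking $\phi\equiv-1$ now shows that $tI$ minimizes $F_{-1/2}$. This is a contradiction, because the minimizers of $F_{-1/2}$ are negative multiples of $I$. ∎
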